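# A short proof of a corrected oracle property for network-adaptive robust penalized estimation with longitudinal data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Fang, Fan, Ma and Zhang estimate time-varying coefficients by combining the least absolute deviation loss with a weighted group Lasso and a network Laplacian penalty. Their main theorem states that the oracle estimator minimizes the penalized objective with probability tending to one. Two counterexamples show that this statement needs repair. The Laplacian bias must be added to the error rate in the hypotheses, and the observation times must not cluster. With these repairs we give a short proof under the remaining original assumptions, which include a fixed number of relevant covariates, a bounded design and a local spline basis. No further restriction is placed on the dimension or the number of knots. The proof bounds the dual certificate by values of the objective function, so it needs no score expansion, no count of zero residuals and no chaining. A separate argument gives the corrected convergence rate.

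**KEYWORDS** Convexity; least absolute deviation; network structure; oracle property; variable selection

## 1. Introduction

A longitudinal study records a response $Y_{im}$ and covariates $X_{im}=(X_{im}^{(0)},\ldots,X_{im}^{(p)})^\top$, with $X^{(0)}_{im}\equiv1$, at times $t_{im}\in[0,1]$. Effects that change over time are described by the model

$$Y_{im}=X_{im}^\top\beta^*(t_{im})+\epsilon_{im},\qquad i=1,\ldots,N;\quad m=1,\ldots,M_i.\tag{1}$$

For heavy-tailed errors and covariates linked by a network, Fang et al. [1] proposed a least absolute deviation (LAD) spline estimator with a group Lasso penalty and the Laplacian penalty used in [2]. Their main result, Theorem 2.2, says that this estimator agrees with the oracle estimator, which is given the relevant covariates in advance. Related selection results for quantile regression appear in [3–6].

The existing argument is long because the LAD score is discontinuous and is evaluated at a random point. The proof in [1] first derives the rate of the oracle estimator, using a uniform bound from [7]. It then splits the score into four terms. One requires counting exactly fitted observations, and another requires a uniform bound for a process of indicators, for which it refers to [6]. There are also gaps. Inequality (A8) of [1] omits the linear part of the change in the Laplacian penalty, and the optimality condition for the group penalty is checked only coordinate by coordinate.

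This article makes three contributions. First, we show that the published statement is false without two repairs, which concern the Laplacian bias and the spacing of the observation times. Second, we prove the repaired theorem without analysing the score. By convexity, a subgradient at the oracle estimator is bounded by the difference between the objective at a *deterministic* point and the oracle minimum. Hoeffding's inequality handles the deterministic point, and one contraction bound handles the minimum. Third, under the same repairs we obtain the convergence rate. The oracle property does not depend on this last result.

Several ingredients are borrowed. The dual certificate is the primal–dual witness of [8]. Bounding subgradients by function values is classical [9], and Atanane et al. [10] use it for variable selection in fixed dimension. Localization by convexity and contraction follows [11–13]. The bound on the inverse of a band matrix is a simple case of [14], and the exponential weights in Appendix 2 are Agmon's device [15]. The bias of the Laplacian penalty was identified for least squares in [2]. Our contribution is to combine these ideas so that the oracle property follows from a bound on the oracle's objective value alone.

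Section 2 states the results, Section 3 gives the counterexamples, and Section 4 concludes. Appendix 1 contains the entire proof of the oracle property. Appendix 2 treats the rate.

## 2. Methods

### 2.1. Penalized estimation

Let $\mathcal G$ be the span of the spline basis $B=(B_1,\ldots,B_K)^\top$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, $\|\cdot\|_\infty$ for the supremum norm, and $|\cdot|_2$, $|\cdot|_\infty$ for vector norms. The estimator of [1] minimizes, over $\beta\in\mathcal G^{p+1}$,

$$Q(\beta)=\frac1N\sum_{i,m}|Y_{im}-X_{im}^\top\beta(t_{im})|+\lambda_1\sum_{k=0}^pw_k\|\beta_k\|+\frac{\lambda_2}{2}\sum_{j<k}|a_{jk}|\,\|\beta_j-\operatorname{sgn}(a_{jk})\beta_k\|^2.\tag{2}$$

Here $(a_{jk})$ is a symmetric adjacency matrix with $a_{0k}=a_{kk}=0$. The weights are $w_0=1$ and $w_k=1/(\sum_j|a_{jk}|+\xi)$ for a constant $\xi>0$. The last term of (2) equals $\frac{\lambda_2}{2}\sum_{j,k}L_{jk}\langle\beta_j,\beta_k\rangle$, where the Laplacian $L=\operatorname{diag}(\sum_j|a_{jk}|)-(a_{jk})$ is positive semidefinite.

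The design and the network are treated as fixed. Subjects are independent, and errors within a subject may be arbitrarily dependent. The letters $c$ and $C$ denote positive constants that do not depend on $N$.

We make explicit the spline properties on which the theory rests. Let $\Theta=\int_0^1BB^\top dt$.

**(B)** We have $|B_\ell|\le C$, and $B_\ell(t)=0$ when $|Kt-\ell|>q$, for a fixed integer $q$. The eigenvalues of $K\Theta$ lie in $[c,C]$. There is a linear map $J:C[0,1]\to\mathcal G$ with $\|Jf\|_\infty\le C\|f\|_\infty$ and $\|Jf-f\|_\infty\le CK^{-r}\|f\|_{C^r}$.

B-splines of order at least $r$ with equally spaced knots satisfy (B) [17, Chapters 4 and 6]. So do natural cubic splines in their local basis when $r\le2$.

### 2.2. Asymptotic properties

Let $\mathcal A=\{k:\beta_k^*\ne0\}$, $s=|\mathcal A|\geq 1$, and $\mathcal S=\{\beta\in\mathcal G^{p+1}:\beta_k=0\text{ for }k\notin\mathcal A\}$. An *oracle estimator* $\hat\beta^o$ is any minimizer of $Q$ on $\mathcal S$. Put $U_{im}=X_{im,\mathcal A}\otimes B(t_{im})$ and

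$$\mu=\min_{k\in\mathcal A}\|\beta_k^*\|,\qquad b=\min_{k\notin\mathcal A}\Big\{\lambda_1w_k-2\lambda_2\sum_{j\in\mathcal A}|a_{jk}|\,\|\beta_j^*\|\Big\}.$$

The error rate is $\Delta=\Delta_0+\rho$, where

$$\Delta_0=\sqrt{K/N}+K^{-r}+\lambda_1\max_{k\in\mathcal A}w_k,\qquad \rho=\lambda_2\max_{k\in\mathcal A}\Big\|\sum_{j\in\mathcal A}L_{kj}\beta_j^*\Big\|_\infty.$$

The term $\Delta_0$ is the rate in [1], and $\rho$ measures the Laplacian bias. Our conditions are as follows.

- **(C1)** $M_i\le M$ for a constant $M$.
- **(C2)** $s$ is fixed, and the $\beta_k^*$ are bounded in $C^r[0,1]$.
- **(C3)** The eigenvalues of $\Pi=(K/N)\sum_{i,m}U_{im}U_{im}^\top$ lie in a fixed interval $[D_1,D_2]\subset(0,\infty)$, and $|X_{im}|_\infty\le D_3$.
- **(C4)** The $\epsilon_{im}$ have median zero, and their densities are uniformly bounded away from $0$ and $\infty$ on a fixed neighbourhood of zero.
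- **(C5)** $b>0$.
- **(C6)** $\Delta=o(\mu)$.
- **(C7)** Every interval of length $1/K$ contains at most $CN/K$ of the times $t_{im}$.

Condition (C3) makes $Q$ coercive on $\mathcal S$, so an oracle estimator exists. If the times are drawn from uniformly bounded densities and $K\log K/N\to0$, Chernoff's bound shows that (C7) holds with probability tending to one.

**Theorem 2.1.** *Assume (B), (C1)–(C4), (C6) and (C7), with $K\to\infty$ and $K\log K/N\to0$. Then, for $k\in\mathcal A$,*

$$\frac1N\sum_{i,m}\{\hat\beta_k^o(t_{im})-\beta_k^*(t_{im})\}^2=O_p(\Delta^2).$$

**Theorem 2.2.** *Assume (B) and (C1)–(C7), with $K\to\infty$ and $K\log K/N\to0$. If $\log p=o(Nb^2)$ and $\Delta=o(b)$, then with probability tending to one the minimizers of (2) are exactly the oracle estimators, and each has support $\mathcal A$.*

The numbering matches [1]. Conditions (C1)–(C5) are those of [1], less the second-order expansion of the error distribution and the requirement $Nb\to\infty$. The published theorems use $\Delta_0$ in place of $\Delta$ and omit (C7). The published (C6) is $\Delta_0=o(\mu^2)$, which implies $\Delta_0=o(\mu)$ because $\mu$ is bounded.

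Thus Theorem 2.2 adds to the hypotheses of [1] only (C7) and

$$\rho=o(\min\{b,\mu\}).\tag{3}$$

When $\beta^*$ does not vary with $N$ and $\lambda_1$ is bounded, (3) is just $\rho=o(b)$. Our Theorem 2.1 also uses (C6), which for such $\beta^*$ says only that $\Delta\to0$.

## 3. Counterexamples

Both examples satisfy every hypothesis of Theorem 2.2 of [1]. Take $M_i=1$, standard normal errors, cubic B-splines, $r=2$ and $K=[N^{1/5}]+2$. Let $\mathcal A=\{1\}$ and $\beta_1^*\equiv1$. The network is a star, with $a_{1k}=1$ for $2\le k\le p$ and no other edges. With $d=p-1$,

$$w_1=\frac1{d+\xi},\qquad b=\frac{\lambda_1}{1+\xi}-2\lambda_2,\qquad\rho=\lambda_2d.$$

In both designs $X^{(1)}=1$ at equally spaced times and $X^{(1)}=0$ otherwise, so (C3) follows by Riemann sums.

**Example I: the bias $\rho$ cannot be omitted.** Let $t_i=i/N$. Set $X_i^{(1)}=1$ for even $i$ and $X_i^{(1)}=0$ for odd $i$, and let the other covariates be bounded. Choose $\lambda_1=N^{-1/4}$, $d=[N^{1/4}]$ and $\lambda_2=4\lambda_1/d$. Then $\Delta_0\asymp N^{-2/5}$ and $b\asymp\rho\asymp N^{-1/4}$. Conditions (C6) and (C7) hold as well.

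The oracle estimate $f=\hat\beta_1^o$ is unique and depends only on the even subjects. By Lemma A.3 below, $\|f\|\ge1/2$ with probability tending to one. Along the path $(\beta_0,\beta_1)=(uf,(1-u)f)$, the even residuals do not change. The right derivative of $Q$ at $u=0$ is therefore

$$-\frac1N\sum_{i\text{ odd}}\operatorname{sgn}(\epsilon_i)f(t_i)+\lambda_1(1-w_1)\|f\|-4\lambda_1\|f\|^2.$$

Given $f$, the first term is centred with variance at most $C\|f\|^2/N$. The derivative is then at most $\|f\|\{O_p(N^{-1/2})-\lambda_1\}$. Hence, with probability tending to one, the oracle estimator is **not** a minimizer. In particular, $\rho=o(b)$ cannot be relaxed to $\rho=O(b)$.

The published rate fails here too. Suppose that $h=f-1$ satisfied $N^{-1}\sum_ih(t_i)^2=O_p(N^{-4/5})$. Optimality with respect to adding a constant to $f$ gives subgradients $e_i$ of $|\cdot|$ at $\epsilon_i-h(t_i)$ with

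$$N^{-1}\sum_{i\text{ even}}e_i=\{4+o_p(1)\}N^{-1/4}.$$

But $e_i\le\operatorname{sgn}(\epsilon_i+\kappa)+2h(t_i)^2/\kappa^2$ for any $\kappa>0$. Taking $\kappa=N^{-4/15}$ bounds the same average above by $O_p(N^{-4/15})$, a contradiction.

**Example II: (C7) cannot be omitted.** Choose $\lambda_2=0$, $\lambda_1=N^{-1/20}$, $n_0=[N^{7/8}]$ and $d=2^{n_0}$. The first $n_0$ subjects have $t_i=0$ and $X_i^{(1)}=0$. The others have equally spaced times and $X_i^{(1)}=1$. Let $X^{(2)},\ldots,X^{(p)}$ run through all sign patterns on the first $n_0$ subjects and vanish on the others. Then $\rho=0$, $\Delta\asymp N^{-2/5}=o(b)$, and $\log p\asymp N^{7/8}=o(Nb^2)$.

Some covariate $k$ matches the signs of $Y_1,\ldots,Y_{n_0}$. Starting at the oracle estimator, move $\beta_k$ in the direction $g=B_1/\|B_1\|$, for which $g(0)\ge c\sqrt K$. The derivative of $Q$ is

$$-n_0g(0)/N+\lambda_1w_k\le-cN^{-1/40}+N^{-1/20}.$$

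For large $N$ this is negative, so almost surely the oracle estimator is not a minimizer.

## 4. Conclusion

Once the Laplacian bias and the spacing of the times are controlled, the oracle property of [1] follows from convexity and two probability bounds. The proof needs only $K\log K/N\to0$ because it localizes with a function that, like the expected LAD loss, is quadratic near zero and linear far from it. For comparison, the rates for spline bases in the much more general M-estimation theory of [16] assume $K^2/N\to0$, up to logarithms.

The examples show that neither $\rho=o(b)$ nor (C7) can be dropped. We have not shown that the other half of (3), $\rho=o(\mu)$, is necessary. We also have not treated a growing number of relevant covariates.

## Appendices

### Appendix 1. Proof of Theorem 2.2

We use three textbook facts. Below, the $\sigma_i$ are independent random signs.

- **(F1)** If the $Z_i$ are independent and $|Z_i|\le c_i$, then $P\{\sum(Z_i-EZ_i)>x\}\le\exp\{-x^2/(2\sum c_i^2)\}$. If each of $n$ linear combinations of the $\sigma_i$ has variance at most $V$, their largest absolute value has mean at most $\sqrt{2V\log(2n)}$ [18, Chapter 2].
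- **(F2)** For independent random 1-Lipschitz functions $\psi_i$ with $\psi_i(0)=0$, and a bounded set of vectors $x$, we have $E\sup_x|\sum\{\psi_i(x_i)-E\psi_i(x_i)\}|\le4E\sup_x|\sum\sigma_ix_i|$ [19, Lemma 6.3 and Theorem 4.12].
- **(F3)** The unit sphere of $\mathcal G$ has a $1/4$-net $\mathcal N$ with at most $9^K$ points [20, Corollary 4.2.13]. Consequently, $\|\zeta\|\le\frac43\max_{g\in\mathcal N}\langle\zeta,g\rangle$ for every $\zeta\in\mathcal G$.

Let $\beta^\circ=(J\beta_k^*)_k\in\mathcal S$ and $R_{im}=X_{im}^\top(\beta^*-\beta^\circ)(t_{im})$. By (B), (C2), (C3) and (C6), we have $|R_{im}|\le C\Delta$ and, for $k\in\mathcal A$,

$$\|\beta_k^\circ\|_\infty\le C,\qquad\frac{\|\beta_k^\circ\|}{\|\beta_k^*\|}\to1,\qquad\lambda_2\Big\|\sum_{j\in\mathcal A}L_{kj}\beta_j^\circ\Big\|_\infty\le C\rho.\tag{A1}$$

For $g=B^\top\gamma$, (B) gives $g(t)^2\le C\sum_{|Kt-\ell|\le q}\gamma_\ell^2$. So (C7) yields

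$$N^{-1}\sum_{i,m}g(t_{im})^2\le C|\gamma|_2^2/K\le C\|g\|^2.\tag{A2}$$

Define $\psi_{im}(x)=|\epsilon_{im}+R_{im}-x|-|\epsilon_{im}+R_{im}|$ and $\phi(x)=\min(x^2,|x|)$. For $\eta\in\mathcal G^{p+1}$, write $\eta_{im}=X_{im}^\top\eta(t_{im})$ and

$$\Lambda(\eta)=\frac1N\sum_{i,m}\psi_{im}(\eta_{im}),\qquad\Phi(\eta)=\frac1N\sum_{i,m}\phi(\eta_{im}).$$

Thus $\Lambda(\eta)$ is the change in the loss from $\beta^\circ$ to $\beta^\circ+\eta$. If $\eta\in\mathcal S$ has coefficient vector $\theta\in\mathbb R^{sK}$, then $\eta_{im}=U_{im}^\top\theta$.

**Lemma A.1.** *For all real $x$, $\;c\phi(x)-C\Delta^2\le E\psi_{im}(x)\le Cx^2+C\Delta^2$.*

*Proof.* Drop the subscripts, and let $F$ be the distribution function of $\epsilon$. By (C4) and monotonicity, $c\min(|u|,1)\le|F(u)-\frac12|\le C|u|$. Hence

$$h(x):=E(|\epsilon-x|-|\epsilon|)=2\int_0^x\{F(u)-\tfrac12\}\,du$$

lies between $c\phi(x)$ and $Cx^2$. Now use $E\psi(x)=h(x-R)-h(-R)$ and $\phi(x)\le4\phi(x-R)+4R^2$. ∎

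**Lemma A.2.** *Let $\eta\in\mathcal S$ have coefficient vector $\theta$, with $\Phi(\eta)\le\tau^2$. For every $v\in\mathbb R^{sK}$, every bounded function $g$ and every $k\in\mathcal A$,*

$$|v^\top\theta|\le C(\tau\sqrt K|v|_2+\tau^2K|v|_\infty),\qquad|\langle g,\eta_k\rangle|\le C(\tau\|g\|+\tau^2\|g\|_\infty).\tag{A3}$$

*Proof.* By (B), $\Pi$ is banded in the spline index. Each row of $(I-\Pi/D_2)^j$ therefore has at most $C(j+1)$ nonzero entries, and by (C3) each entry has size at most $(1-D_1/D_2)^j$. Summing the series $\Pi^{-1}=D_2^{-1}\sum_{j\ge0}(I-\Pi/D_2)^j$ gives $|\Pi^{-1}v|_\infty\le C|v|_\infty$.

Put $u_{im}=KU_{im}^\top\Pi^{-1}v$. Then

$$v^\top\theta=\frac1N\sum u_{im}\eta_{im},\qquad\frac1N\sum u_{im}^2\le\frac{K|v|_2^2}{D_1},\qquad|u_{im}|\le CK|v|_\infty.$$

In the first sum, apply Cauchy–Schwarz to the terms with $|\eta_{im}|\le1$ and the uniform bound on $u_{im}$ to the rest. This proves the first inequality.

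For the second, let $v$ have entries $\langle g,B_\ell\rangle$ in block $k$ and zeros elsewhere. By (B), $|v|_2\le C\|g\|/\sqrt K$ and $|v|_\infty\le C\|g\|_\infty/K$. ∎

**Lemma A.3.** *Assume (B), (C1)–(C4), (C6), $K\to\infty$ and $K\log K/N\to0$. Let $\Delta=o(\tau)$ and $\tau=o(\mu)$. With probability tending to one, every oracle estimator satisfies*

$$Q(\beta^\circ)-Q(\hat\beta^o)\le\tau^2,\qquad\Phi(\hat\beta^o-\beta^\circ)\le\tau^2,\qquad\|\hat\beta_k^o\|\ge\tfrac12\|\beta_k^*\|\quad(k\in\mathcal A).$$

*Proof.* Let $T=\{\eta\in\mathcal S:\Phi(\eta)\le\tau^2\}$, which is bounded by (C3). For fixed $m$, put $v=N^{-1}\sum_{i:M_i\ge m}\sigma_iU_{im}$. By (C3), each coordinate of $v$ has variance at most $D_2/(NK)$. Hence $E|v|_2\le C/\sqrt N$, and (F1) gives $E|v|_\infty\le C\sqrt{\log K/(NK)}$. Apply (F2) and (A3) for each $m\le M$ and add the results:

$$E\sup_{T}|\Lambda-E\Lambda|\le C\tau\sqrt{K/N}+C\tau^2\sqrt{K\log K/N}=o(\tau^2).$$

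On $\mathcal S$, the convex penalty has gradient at $\beta^\circ$ with components

$$g_k=\lambda_1w_k\frac{\beta_k^\circ}{\|\beta_k^\circ\|}+\lambda_2\sum_{j\in\mathcal A}L_{kj}\beta_j^\circ.$$

By (A1), $\|g_k\|\le C\Delta$ and $\|g_k\|_\infty\le C\Delta/\mu=o(1)$. So (A3) shows that the penalty decreases by at most $o(\tau^2)$ on $\beta^\circ+T$. Together with Lemma A.1, this gives

$$Q(\beta^\circ+\eta)-Q(\beta^\circ)\ge c\Phi(\eta)-o_p(\tau^2)\quad\text{uniformly in }\eta\in T.\tag{A4}$$

With probability tending to one, the right side exceeds $-\tau^2$ throughout $T$ and is positive wherever $\Phi(\eta)=\tau^2$. By convexity, $Q\le Q(\beta^\circ)$ on the segment from $\beta^\circ$ to $\hat\beta^o$, so that segment stays in $\beta^\circ+T$. This proves the first two claims.

Finally, (A3) gives $|\langle\beta_k^\circ,\hat\beta_k^o-\beta_k^\circ\rangle|\le C(\tau\|\beta_k^\circ\|+\tau^2)=o(\|\beta_k^\circ\|^2)$, which proves the third. ∎

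**Proof of Theorem 2.2.** Take $\tau=\{\Delta\min(b,\mu)\}^{1/2}$, so that $\Delta=o(\tau)$, $\tau=o(b)$ and $\tau=o(\mu)$.

Obtain $Q_0$ from $Q$ by deleting every penalty term that involves only indices outside $\mathcal A$. Then $Q_0$ is convex, $Q_0=Q$ on $\mathcal S$, and $Q(\beta)\ge Q_0(\beta)+\lambda_1\sum_{k\notin\mathcal A}w_k\|\beta_k\|$.

A finite convex function has, at any minimizer over a subspace, a subgradient orthogonal to that subspace [9, Theorem 27.4]. Hence there are $\zeta_k\in\mathcal G$ such that

$$Q_0(\beta)\ge Q(\hat\beta^o)+\sum_{k\notin\mathcal A}\langle\zeta_k,\beta_k\rangle\quad\text{for all }\beta\in\mathcal G^{p+1}.\tag{A5}$$

It suffices to show that $\|\zeta_k\|<\lambda_1w_k$ for all $k\notin\mathcal A$. In that case $Q(\beta)>Q(\hat\beta^o)$ whenever $\beta\notin\mathcal S$, and Lemma A.3 identifies the support.

For $k\notin\mathcal A$ and $g\in\mathcal N$, let $\eta^{k,g}$ have $k$th component $\tau g$ and all other components zero. Substitute the deterministic point $\beta^\circ+\eta^{k,g}$ into (A5):

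$$\tau\langle\zeta_k,g\rangle\le\{Q(\beta^\circ)-Q(\hat\beta^o)\}+\Lambda(\eta^{k,g})+\tau\lambda_2\sum_{j\in\mathcal A}|a_{jk}|\big(\|\beta_j^\circ\|+\tau/2\big).\tag{A6}$$

The first term is at most $\tau^2$ with probability tending to one, by Lemma A.3. In the third term, $\|\beta_j^\circ\|+\tau/2\le\frac32\|\beta_j^*\|$ for large $N$.

For the second term, (A2) and (C3) give $N^{-1}\sum_{i,m}(\eta^{k,g}_{im})^2\le C\tau^2$. Lemma A.1 then yields $E\Lambda(\eta^{k,g})\le C\tau^2$. The contribution of subject $i$ to $\Lambda(\eta^{k,g})$ is bounded by $c_i=N^{-1}\sum_m|\eta^{k,g}_{im}|$, and $\sum c_i^2\le C\tau^2/N$. By (F1),

$$P\Big\{\max_{k,g}\Lambda(\eta^{k,g})>C\tau^2+\tau b/2\Big\}\le(p+1)9^Ke^{-cNb^2}\to0,$$

because $\log p=o(Nb^2)$ and $K\le N\Delta^2=o(Nb^2)$.

Divide (A6) by $\tau$ and apply (F3). With probability tending to one, simultaneously for all $k\notin\mathcal A$,

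$$\|\zeta_k\|\le C\tau+\frac23b+2\lambda_2\sum_{j\in\mathcal A}|a_{jk}|\,\|\beta_j^*\|<\lambda_1w_k.$$

The last inequality uses $\tau=o(b)$ and the definition of $b$. ∎

### Appendix 2. Proof of Theorem 2.1

Nothing in this appendix is needed for Theorem 2.2. Let $\hat\eta=\hat\beta^o-\beta^\circ$ have coefficient vector $\hat\theta$. To turn the bound on $\Phi(\hat\eta)$ into a mean square bound, we must exclude tall, narrow spikes.

**Lemma A.4.** *Under the conditions of Theorem 2.1, $|\hat\theta|_\infty\le1$ with probability tending to one.*

*Proof.* Cut $[0,1]$ into consecutive intervals $I_1,\ldots,I_K$ of length $1/K$. Let $\mathbb A_\ell$ denote $K/N$ times the sum over observations with $t_{im}\in I_\ell$, and drop the subscripts $im$ under it.

By (B) and (C7), $\mathbb A_\ell\psi(U^\top z)$ is a $C$-Lipschitz function of a bounded number of coordinates of $z$. At a fixed $z$ with $|z|_\infty\le1$, (F1) shows that it deviates from its mean by more than $x$ with probability at most $2e^{-cx^2N/K}$. Take a union bound over $\ell$ and over a finite grid in those coordinates. Since $\log K=o(N/K)$ and $\Delta\to0$, Lemma A.1 gives

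$$\mathbb A_\ell\psi(U^\top z)\ge c\,\mathbb A_\ell(U^\top z)^2-o_p(1)\quad\text{uniformly in }\ell\text{ and }|z|_\infty\le1.\tag{A7}$$

Work on the event of Lemma A.3. The matrix $H=\operatorname{diag}(\lambda_1w_k/\|\hat\beta_k^o\|)_{k\in\mathcal A}+\lambda_2L_{\mathcal{AA}}$ is positive semidefinite. Let $\gamma^\circ$ be the coefficient vector of $\beta^\circ$. Optimality gives subgradients $e_{im}\in[-1,1]$ of $\psi_{im}$ at $U_{im}^\top\hat\theta$ such that, for every $y$,

$$\sum_\ell\mathbb A_\ell\,eU^\top y+Ky^\top(H\otimes\Theta)\gamma^\circ+Ky^\top(H\otimes\Theta)\hat\theta=0.\tag{A8}$$

Suppose that $\delta=|\hat\theta|_\infty>1$, attained at spline index $\ell_0$. For a small constant $\alpha\in(0,1)$, set

$$z=\hat\theta/\delta,\qquad\omega_\ell=e^{-\alpha|\ell-\ell_0|},\qquad W=\operatorname{diag}(\omega_\ell),\qquad\Omega=I_s\otimes W,\qquad S^2=z^\top\Omega z\ge1.$$

We have $\sum\omega_\ell\le C/\alpha$, and $\omega_\ell/\omega_{\ell'}=1+O(\alpha)$ when $|\ell-\ell'|$ is bounded. Take $y=\Omega z$ and consider the three terms of (A8).

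*First term.* Replacing $U^\top\Omega z$ by $\omega_\ell U^\top z$ on each $I_\ell$ costs at most $C\alpha\sum_{k,\ell}\omega_\ell|z_{k\ell}|\le C\sqrt\alpha\,S$. By convexity of $\psi$,

$$eU^\top z\ge\psi(U^\top\hat\theta)/\delta\ge\psi(U^\top z).$$

The same replacement for $\Omega^{1/2}z$, together with (C3), gives

$$D_1S^2\le\sum_\ell\mathbb A_\ell(U^\top\Omega^{1/2}z)^2\le2\sum_\ell\omega_\ell\mathbb A_\ell(U^\top z)^2+C\alpha^2S^2.$$

By (A7), the first term is therefore at least $(c-C\alpha^2)S^2-C\sqrt\alpha\,S-o_p(1)/\alpha$.

*Second term.* By (A1) and Lemma A.3, $\|\sum_jH_{kj}\beta_j^\circ\|_\infty\le C\Delta/\mu=o(1)$. Also $K\int|B_\ell|\le C$ and $\sum|y_{k\ell}|\le C/\alpha$. So this term is $o(1)/\alpha$.

*Third term.* It equals $\frac{K\delta}{2}z^\top\{H\otimes(W\Theta+\Theta W)\}z$. Since $\Theta$ is banded, $W^{-1/2}(W\Theta+\Theta W)W^{-1/2}$ differs from $2\Theta$ by $O(\alpha/K)$ in operator norm. It is thus positive definite for small $\alpha$, and the third term is nonnegative.

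Fix $\alpha$ small enough. Since $S\ge1$, the left side of (A8) is at least $c-o_p(1)$. Hence the event $\delta>1$ has probability tending to zero. ∎

**Proof of Theorem 2.1.** Let $\tau$ be as in Lemma A.3. With probability tending to one, $\Phi(\hat\eta)\le\tau^2$ and, by Lemma A.4, $\|\hat\eta_k\|_\infty\le C$. Taking $g=\hat\eta_k$ in (A3) gives $\|\hat\eta_k\|^2\le C(\tau\|\hat\eta_k\|+\tau^2)$, so $\|\hat\eta_k\|\le C\tau$. Since $\tau/\Delta$ may diverge arbitrarily slowly, $\|\hat\eta_k\|=O_p(\Delta)$. The result follows from (A2) and $\|\beta_k^\circ-\beta_k^*\|_\infty\le C\Delta$. ∎
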